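\documentclass{autart}
\usepackage{times,latexsym,amsmath,amssymb,enumitem,booktabs}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathfrak B}
\newcommand{\W}{\mathbb W_\ell}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Prf}{\textit{\underline{Proof}:} }
\newcommand{\eop}{\hfill$\square$}

\begin{document}
\begin{frontmatter}
\title{Interrupted Identification Experiments: the price of a data segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many samples each interruption adds to an experiment that must identify a minimal, noise-free, discrete-time linear system of known order $n$, when every record starts from an arbitrary unknown state. Counting columns in the rank test of Holcomb and Bitmead suggests a price of $L$ samples, where $L$ is the lag. We prove that, for every plant, the best long-run price is $L+\nu$ with random inputs and success with probability one, and $L+\kappa$ with deterministic output feedback. Here $\nu$ is the controllability index and $\kappa$ is a new invariant defined by a triangle inequality between relative degrees. For every number $k$ of interruptions, we find the exact sample count for random inputs, and show that the worst-case count for deterministic feedback with $m$ inputs is $(k+1)(L+n)+m(L+1)$. Feedback and randomization are equally efficient for one record. Interruptions separate them by a factor that can approach two.
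\end{abstract}
\end{frontmatter}

\section{Introduction}

An identification experiment is usually designed on the understanding that it will run to its end. Plants, however, trip and are shut down. The data then arrive as several records, and the experimenter chooses neither their lengths nor their initial states. We ask how many further samples each such interruption makes necessary.

The question comes from Holcomb and Bitmead \cite{HB}, who show that a collection of noise-free records identifies a minimal system once a multi-record data matrix passes a rank test. In their Remark~4 they assess the price of segmentation by counting the columns of this matrix. Their second-order example needs $7$, $9$ or $11$ samples in one, two or three records, and in general the count charges $L$ samples for each further record, where $L$ is the lag. This count is necessary, and favorable data attain it. We shall show how much more is needed for a guarantee, whatever the input design and whatever the identification algorithm. In their example, no design can guarantee success with three records and fewer than $13$ samples.

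The available guarantees for several records concern open-loop inputs. Van Waarde et al.\ \cite{vW20} extend the fundamental lemma of Willems et al.\ \cite{Willems} by means of collective persistency of excitation, and Cao and Wang \cite{Cao} develop variants of this condition. Yu et al.\ \cite{Yu} replace the order $n$ in the excitation requirement by the degree $\mu$ of the minimal polynomial. Their theorem charges $L+\mu$ samples per record. For a single record, Markovsky et al.\ \cite{MPD} and Shakouri et al.\ \cite{Shakouri} exhibit unfavorable initial states and plants that make such additional excitation necessary.

Feedback shortens a single record considerably. Van Waarde \cite{vW22} chooses each input so that the next column raises the rank. Camlibel et al.\ \cite{CWR} use this idea, with the informativity conditions of \cite{CR}, to obtain the shortest possible experiment, and remark that random inputs achieve the same length. These results concern one uninterrupted trajectory. After a restart, it can happen that no choice of the current input raises the rank, and the argument stops.

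We give matching lower bounds and designs for interrupted, noise-free experiments on minimal systems of known order. For random inputs, the record lengths that suffice with probability one from all initial states are characterized by the column count together with a majorization of the controllability indices. For deterministic feedback, the long-run price of each plant is $L+\kappa$, where $\kappa$ is an invariant that we call the masking index. A design that knows only $n$ and $m$ attains this price. The same design is exactly optimal, for every number of interruptions, in the worst case over plants with given dimensions and lag. For generic plants with $m$ inputs and $m$ outputs, the open-loop price of about $n+n/m$ falls to about $n/m+2n/(m+1)$ with feedback, and to about $2n/m$ with random inputs.

Section~\ref{sec:single} recalls the single-record problem. Section~\ref{sec:multi} poses the interrupted problem and describes the designs. The main theorems and an example appear in Section~\ref{sec:main}, and the proofs in Section~\ref{sec:theory}. Section~\ref{sec:generic} evaluates the masking index of a generic plant to within one.

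\section{Single-record experiments\label{sec:single}}

\subsection{System}
The plant is
\begin{align}\label{eq:ss}
\mathcal S:\quad x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+Du_t,
\end{align}
with $x_t\in\R^n$, $u_t\in\R^m$, $y_t\in\R^p$ and $n,m,p\ge1$. A \textit{sample} is a pair $w_t=(u_t,y_t)$. The following assumption holds throughout.
\begin{assumption}\label{ass}
$\mathcal S$ is controllable and observable, its dimensions are known, and samples are measured without error. Initial states are unknown.
\end{assumption}
Let $\Gamma_j$ have block rows $C,CA,\dots,CA^{j-1}$. The \textit{lag} $L$ is the least $j$ with $\rank\Gamma_j=n$. Let $\mathcal R_j$ be the range of $[B\ AB\ \cdots\ A^{j-1}B]$, with $\mathcal R_0=\{0\}$, and put $r_j=\dim\mathcal R_j$. The \textit{controllability index} $\nu$ is the least $j$ with $r_j=n$. The degree of the minimal polynomial of $A$ is $\mu$. We write $s_+=\max\{s,0\}$ and
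\begin{align*}
\ell=L+1,\qquad d=n+m\ell.
\end{align*}
The trajectories $(w_t,\dots,w_{t+L})$ of length $\ell$ form a vector space $\B$ of dimension $d$, with coordinates $(x_t,u_t,\dots,u_{t+L})$.

\subsection{The shortest record}
A record $w_0,\dots,w_{T-1}$ has $(T-L)_+$ \textit{columns}, column $t$ being the window $(w_t,\dots,w_{t+L})\in\B$. These can span $\B$ only if $T\ge L+d$. When the order and lag are known, $L+d$ is the length of the shortest identification experiment, and feedback attains it from every initial state \cite{CWR}.

\section{Multi-record experiments\label{sec:multi}}
An experiment with at most $k$ interruptions consists of records of lengths $T_0,\dots,T_k\ge0$, each with its own initial state. Time restarts at zero in each record. Record $i$ contributes $c_i=(T_i-L)_+$ columns to the data matrix $\W$. The data are \textit{informative} if every minimal system of order $n$ that reproduces all the records, from some initial states, is similar to $\mathcal S$.

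A \textit{design} is a rule for choosing the next input. It learns of an interruption when the interruption occurs. We consider three increasingly large classes.
\begin{description}
\item[Open loop:] The input is a function of the current time and of the lengths of the earlier records.
\item[Feedback:] The input is an arbitrary deterministic function of these and of all earlier samples.
\item[Randomized:] The input may also depend on a random seed. Lengths and initial states are fixed independently of the seed, and guarantees are to hold with probability one.
\end{description}
For a design $\pi$, let $N_k(\pi,\mathcal S)$ be the least $N$, possibly infinite, with the following property. Every experiment with at most $k$ interruptions and at least $N$ samples in total is informative, whatever the lengths and initial states of its records.

We use one design from each class. The randomized design $\pi_{\rm r}$ draws the inputs independently from any fixed density on $\R^m$.

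For the other two, fix in advance a \textit{menu} of $mn+1$ vectors in $\R^m$ for each sample of the whole experiment. The entries of all the menus together are to be algebraically independent over $\mathbb Q$; see Remark~\ref{rem:menu} for rational menus. The open-loop design $\pi_{\rm o}$ always applies the first vector on the menu. The feedback design $\pi_{\rm f}$, having seen $w_0,\dots,w_{t-1}$ in the current record, chooses $u_t$ as follows.

\textbf{Step F.i:} Form the span $V$ of all the columns completed so far, in this and earlier records.

\textbf{Step F.ii:} For each integer $c$ with
\begin{align}\label{eq:range}
\max\{1,t-L+1\}\le c\le t+n+1,
\end{align}
compute the set $\mathcal A_c$ of those $u\in\R^m$ for which $w_0,\dots,w_{t-1}$ has a continuation $w_0,\dots,w_{c+L-1}$ with $u_t=u$ and with all $c$ of its columns in $V$. This requires only linear algebra on the data.

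\textbf{Step F.iii:} Exclude every $\mathcal A_c$ that differs from $\R^m$. The sets $\mathcal A_c$ are affine and decrease with $c$, so the excluded set is empty or a proper affine subspace.

\textbf{Step F.iv:} Since $L$ need not be known, perform Steps F.i--iii with each of $1,\dots,n$ in its place. Apply the first vector on the menu that is never excluded.

A proper affine subspace contains at most $m$ vectors of a menu, so Step F.iv always succeeds. The choice $c=t-L+1$ is the one-step test of \cite{vW22,CWR}. Larger values of $c$ let the design act on columns that will be completed only later.

\section{The price of a data segment\label{sec:main}}
For matrices $F$ and $G$ of compatible sizes, define the relative degree
\begin{align*}
\rho(F,G)=\min\{j\ge1:FA^{j-1}G\ne0\},
\end{align*}
with $\min\emptyset=\infty$. The \textit{masking index} of $\mathcal S$ is
\begin{align}\label{eq:kappa}
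\kappa=\max\{\rho(\xi,\zeta):\rho(\xi,\zeta)\le\rho(\xi,B)+\rho(C,\zeta)\},
\end{align}
where $\xi$ ranges over nonzero row vectors and $\zeta$ over nonzero column vectors. An offset $\zeta$ in the initial state can reach the signal $\xi x_t$ directly, or by being observed and provoking a different input. The inequality in \eqref{eq:kappa} compares the delays along these two routes.

The largest values of $\rho(\xi,B)$ and $\rho(C,\zeta)$ are $\nu$ and $L$, and a finite relative degree is at most $\mu$. A maximizing $\xi$ paired with a suitable column of $B$ is admissible in \eqref{eq:kappa}, as is a maximizing $\zeta$ paired with a suitable row of $C$. Hence
\begin{align}\label{eq:order}
\max\{L,\nu\}\le\kappa\le\min\{\mu,L+\nu\}.
\end{align}

\begin{theorem}\label{th:price}
Let $\mathcal S$ satisfy Assumption~\ref{ass}. Put $\alpha=\nu$, $\kappa$ or $\mu$ for the randomized, feedback or open-loop class, respectively.
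\begin{enumerate}[label=(\roman*)]
\item Take any design $\pi$ in the class, even one tailored to $\mathcal S$, and any number of records of length at most $L+\alpha$. There are initial states for which the data are not informative. Consequently,
\begin{align*}
N_k(\pi,\mathcal S)>(k+1)(L+\alpha).
\end{align*}
\item For $\pi=\pi_{\rm r}$, $\pi_{\rm f}$ or $\pi_{\rm o}$, respectively, every experiment containing $m(n+\ell)$ records longer than $L+\alpha$ is informative (with probability one for $\pi_{\rm r}$), and
\begin{align*}
N_k(\pi,\mathcal S)\le(k+1)(L+\alpha)+m\ell(n+\ell).
\end{align*}
\end{enumerate}
\end{theorem}
Thus $L+\alpha+1$ is the shortest record length with which identification can be guaranteed, and the best long-run price $\lim_k N_k/k$ is $L+\alpha$. The open-loop upper bound is due to \cite{Yu}, and that class is included for comparison.

The next two theorems are exact for every $k$.

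\begin{theorem}\label{th:random}
Let $\mathcal S$ satisfy Assumption~\ref{ass}, fix the record lengths, and put
\begin{align*}
r^*=\min\Big\{\sum_ic_i,\ \min_{j\ge0}\Big[m\ell+r_j+\sum_i(c_i-1-j)_+\Big]\Big\}.
\end{align*}
If all records start from the zero state, then $\rank\W\le r^*$ for all inputs. From any fixed initial states, $\pi_{\rm r}$ gives $\rank\W\ge r^*$ with probability one. Identification from all initial states can therefore be guaranteed in the randomized class if and only if $\sum_ic_i\ge d$ and
\begin{align}\label{eq:major}
\sum_i(T_i-\ell-j)_+\ge n-r_j,\qquad0\le j<\nu.
\end{align}
The least $N_k(\pi,\mathcal S)$ in this class is attained by $\pi_{\rm r}$ and equals
\begin{multline}\label{eq:Nr}
(k+1)L+n\\
+\max\Big\{m\ell,\ \max_{0\le j<\nu}\big[(k+1)(j+1)-r_j\big]\Big\}.
\end{multline}
\end{theorem}
In terms of the controllability indices $\nu_1,\dots,\nu_m$, we have $n-r_j=\sum_i(\nu_i-j)_+$. So \eqref{eq:major} says that the excess lengths $(T_i-\ell)_+$ weakly majorize these indices.

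\begin{theorem}\label{th:feedback}
Fix $n,m,p$, a lag $L$ with $n/p\le L\le n$, and $k\ge0$. Let $\pi$ range over feedback designs, and $\mathcal S$ over the systems with these dimensions and this lag that satisfy Assumption~\ref{ass}. Then
\begin{align}\label{eq:Nf}
\min_\pi\max_{\mathcal S}N_k(\pi,\mathcal S)=(k+1)(L+n)+m\ell.
\end{align}
The minimum is attained by $\pi_{\rm f}$, which uses neither $k$ nor $L$.
\end{theorem}
At $k=0$, both \eqref{eq:Nr} and \eqref{eq:Nf} reduce to the length $L+d$ of \cite{CWR}. For every $k$, \eqref{eq:Nf} is $mn$ samples below the count required for collective persistency of excitation of order $n+\ell$ in \cite{vW20}.

\subsection{Second-order example}
The computational example of \cite{HB} has $m=p=1$ and $n=2$, so that $L=\nu=\kappa=\mu=2$ and $d=5$. It identifies the plant from records of lengths $(4,4,3)$ with chosen nonzero initial states. For these lengths $r^*=4$. Had the records started from rest, no inputs would have identified the plant. The same eleven samples divided as $(5,3,3)$ give $r^*=5$, and random inputs then succeed with probability one from any initial states. Table~\ref{tab:siso} lists the totals that suffice for every division.

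\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Number of records&1&2&3&4\\
\midrule
Column count of \cite{HB}&7&9&11&13\\
Random inputs, \eqref{eq:Nr}&7&9&13&17\\
Feedback, worst plant, \eqref{eq:Nf}&7&11&15&19\\
\bottomrule
\end{tabular}
\caption{Sample counts for second-order scalar plants. The first row is necessary. The other two are the optimal guarantees.\label{tab:siso}}
\end{table}

\section{Theory\label{sec:theory}}
The proofs use the following notions.
\begin{description}
\item[Head and tail:] These are the first $L$ and the last $L$ samples of an element of $\B$. Any $L$ consecutive samples of a trajectory determine its state at the first of them. Hence an element of $\B$ is determined by its head and last input, and a sequence of length at least $\ell$ is a trajectory of $\mathcal S$ if all its columns lie in $\B$.
\item[Annihilator:] This is a nonzero linear functional on $\B$ that vanishes on every column of $\W$. One exists exactly when $\rank\W<d$.
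\item[Delay:] Write the value of a nonzero functional $f$ on column $t$ of a trajectory as
\begin{align}\label{eq:f}
f_t=\xi x_t+\sum_{j=0}^L\eta_ju_{t+j}.
\end{align}
Put $h_{-j}=\eta_j$ for $0\le j\le L$, and $h_j=\xi A^{j-1}B$ for $j\ge1$. The delay $\delta$ of $f$ is the least $j$ with $h_j\ne0$. Controllability gives $-L\le\delta\le\nu$, and
\begin{align}\label{eq:conv}
f_t=\xi A^tx_0+\sum_{s=0}^{t-\delta}h_{t-s}u_s.
\end{align}
If $\delta\ge1$, then $f_t=\xi x_t$ and $\delta=\rho(\xi,B)$.
\item[Subspaces $F_j$:] For $j\ge0$, $F_j$ consists of the elements of $\B$ whose initial state lies in $\mathcal R_j$. It has dimension $m\ell+r_j$, and $f$ vanishes on it exactly when $\delta>j$. We put $F_{-1}=\{0\}$.
\item[Idle columns and runs:] A column is idle if it lies in the span of all earlier columns of the experiment. A run is a maximal block of consecutive idle columns within one record.
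\end{description}

The first lemma turns a rank deficiency into a lower bound for all identification algorithms. Its sufficiency part is Lemma~3 of \cite{HB}. Necessity uses the perturbation of Camlibel and Rapisarda \cite{CR}, which we apply to several records.

\begin{lemma}\label{lem:rank}
The data are informative if and only if $\rank\W=d$.
\end{lemma}
\Prf Suppose the rank is $d$, and let $\hat{\mathcal S}$ be a minimal system of order $n$ that reproduces the records. Its trajectories of length $\ell$ form a space of dimension at most $d$ that contains $\B$, and so equals $\B$. Every trajectory of $\hat{\mathcal S}$ is therefore one of $\mathcal S$. Applying this to $L$ zero samples followed by an impulse shows that the Markov parameters agree. The two systems are similar.

Conversely, let \eqref{eq:f} be an annihilator. Choose $\zeta$ with $\rho(C,\zeta)=L$. For $\varepsilon\ne0$, put $\hat A=A+\varepsilon\zeta\xi$ and
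\begin{gather*}
E_L=0,\quad E_{j-1}=\hat AE_j+\varepsilon\zeta\eta_j\quad(j=L,\dots,0),\\
\hat B=B+E_{-1},\qquad\hat D=D+CE_0.
\end{gather*}
Induction gives $C\hat A^j=CA^j$ for $j<L$, and hence $CE_j=0$ for $j\ge1$. The system $\hat{\mathcal S}=(\hat A,\hat B,C,\hat D)$ is observable with lag $L$, and is controllable for small $\varepsilon$.

Extend any trajectory of $\mathcal S$ by arbitrary inputs and set $\tilde x_t=x_t-\sum_{j=0}^{L-1}E_ju_{t+j}$. Substitution gives
\begin{align*}
\tilde x_{t+1}=\hat A\tilde x_t+\hat Bu_t-\varepsilon\zeta f_t,\quad y_t=C\tilde x_t+\hat Du_t.
\end{align*}
The output of $\hat{\mathcal S}$ from the state $\tilde x_0$ is thus
\begin{align*}
\hat y_t=y_t+\varepsilon\sum_{s=0}^{t-L}C\hat A^{t-1-s}\zeta f_s.
\end{align*}
Within a record, the sum involves only columns of that record and vanishes. So $\hat{\mathcal S}$ reproduces all the records, including those without columns. On a trajectory with $f_0\ne0$, however, $\hat y$ and $y$ agree before time $L$ and differ at time $L$. Then $(u,\hat y)$ is not a trajectory of $\mathcal S$, and the systems are not similar.\eop

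The next three lemmas concern inputs in general position.

\begin{lemma}\label{lem:det}
Let $v_0,v_1,\dots$ be indeterminates, and put $v_e=0$ for $e<0$. Let $e_1>\dots>e_g$ and $t_1<\dots<t_g$ be integers with $mt_i+e_i\ge0$ for all $i$. Suppose that entry $(i,s)$ of a $g\times g$ matrix is $v_{mt_s+e_i}$ plus an affine function of variables of smaller index. Then its determinant is a nonzero polynomial.
\end{lemma}
\Prf Consider the monomial $\prod_iv_{mt_i+e_i}$. Its degree and the sum of its indices show that it can arise from a permutation $\sigma$ only as the product of the leading terms $v_{mt_{\sigma(i)}+e_i}$. Comparing sums of squared indices then gives $\sum_ie_it_{\sigma(i)}=\sum_ie_it_i$. By the strict rearrangement inequality, $\sigma$ is the identity. The monomial thus has coefficient one.\eop

The following is the excitation argument of \cite{vW20,Yu}, with the dependence on the delay retained.

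\begin{lemma}\label{lem:pe}
If data generated by $\pi_{\rm o}$ or $\pi_{\rm f}$ have an annihilator of delay $\delta$, then
\begin{align*}
\sum_i(c_i-\mu)_+<m(\mu-\delta+1).
\end{align*}
\end{lemma}
\Prf Let $\sum_{j=0}^\mu a_jz^j$ be the monic minimal polynomial of $A$. The state $x_t$ cancels from $\sum_ja_jf_{t+j}$. What remains is a fixed linear form in $(u_t,\dots,u_{t+\mu-\delta})$, with last coefficient $h_\delta\ne0$. It vanishes for $0\le t<c_i-\mu$ in record $i$, and these input windows lie within the record because $\delta\ge-L$.

Number the scalar inputs of the whole experiment consecutively. By Lemma~\ref{lem:det}, the determinant of any $m(\mu-\delta+1)$ such windows at distinct positions is a nonzero integer polynomial in the inputs. It does not vanish at algebraically independent values. So that many windows cannot lie in a hyperplane.\eop

\begin{lemma}\label{lem:one}
Fix a subspace $V\subseteq\B$ and the initial state of a record with $c$ columns. For almost every input, the span $V'$ of $V$ and these columns satisfies
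\begin{align*}
\dim V'\ge\min_{j\ge-1}\big[\dim(V+F_j)+(c-1-j)_+\big].
\end{align*}
\end{lemma}
\Prf Write the right side as $\dim V+g$. The term $j=-1$ shows that $g\le c$, and we may assume $g\ge1$. Denote the entries of $u_s$ by $v_{ms},\dots,v_{ms+m-1}$. For a functional $f$ of delay $\delta$, let $e(f)$ be $-m\delta$ plus the position, counted from zero, of the last nonzero entry of $h_\delta$. Scale $f$ so that this entry is one. By \eqref{eq:conv}, $f_t$ is $v_{mt+e(f)}$ plus an affine function of variables of smaller index.

Gaussian elimination gives a basis $f^1,f^2,\dots$ of the functionals vanishing on $V$ with $e(f^1)>e(f^2)>\cdots$. The delays satisfy $\delta_1\le\delta_2\le\cdots$, and the delay of a linear combination is the least delay among its terms. Therefore
\begin{align*}
\#\{i:\delta_i\le j\}=\dim(V+F_j)-\dim V,\qquad j\ge0.
\end{align*}
Put $t_i=c-g+i-1$ for $1\le i\le g$. At $j=t_i$, the right side is at least $g-(c-1-t_i)=i$. Hence $f^i$ exists and $\delta_i\le t_i$, so that $mt_i+e(f^i)\ge0$. By Lemma~\ref{lem:det}, the matrix $[f^i_{t_s}]$ is nonsingular for almost every input. Columns $t_1,\dots,t_g$ are then independent modulo $V$.\eop

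We turn to feedback. The masking index first appears as an obstruction.

\begin{lemma}\label{lem:mask}
Let $(\xi,\zeta)$ attain the maximum in \eqref{eq:kappa}. For every feedback design and every history of earlier records, the next record has an initial state for which $\xi x_t=0$ for $0\le t<\kappa$.
\end{lemma}
\Prf Put $f_t=\xi x_t$ and $\delta=\rho(\xi,B)$. With $x_0=0$, we have $f_t=0$ for $t<\delta$. Suppose that $\delta\le t<\kappa$ and that some $x_0$ gives $f_0=\dots=f_{t-1}=0$ in closed loop. Replace it by
\begin{align*}
x_0+\gamma A^{\kappa-1-t}\zeta,\qquad\gamma\in\R.
\end{align*}
Since $\rho(C,\zeta)\ge\kappa-\delta$, this leaves $CA^sx_0$ unchanged for $s<t-\delta$. By induction on time, the design sees the same outputs before time $t-\delta$ and applies the same inputs $u_0,\dots,u_{t-\delta}$. By \eqref{eq:conv}, no other inputs enter $f_0,\dots,f_t$. Hence $f_s$ changes by $\gamma\xi A^{s+\kappa-1-t}\zeta$ for $s\le t$. This is zero for $s<t$, and a nonzero multiple of $\gamma$ for $s=t$. Choose $\gamma$ so that $f_t=0$, and proceed to $t+1$.\eop

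The design $\pi_{\rm f}$ meets this obstruction exactly. We use it through the following property.
\begin{itemize}
\item[(P)] Let $V$ and $\mathcal A_c$ be formed at time $t$, with $c$ in the range \eqref{eq:range}. If the record turns out to have columns $0,\dots,c-1$, all in $V$, then $\mathcal A_c=\R^m$.
\end{itemize}
Indeed, the record itself then shows that $u_t\in\mathcal A_c$, so $\mathcal A_c$ was not excluded.

\begin{lemma}\label{lem:length}
Suppose that data generated by $\pi_{\rm f}$ have an annihilator $f$ of delay $\delta$. Then every run has at most $L+\delta$ columns, and a run that begins a record has at most $\kappa$ columns.
\end{lemma}
\Prf Suppose that columns $t_0,\dots,t_0+L+\delta$ of a record are idle. Put $t=t_0+L$ and $c=t+\delta+1$. Then \eqref{eq:range} holds, and (P) gives $\mathcal A_c=\R^m$ at time $t$. Every continuation in Step F.ii is a trajectory of $\mathcal S$ with $f_{t+\delta}=0$. Since $t\ge L$, all these continuations have the same initial state. By \eqref{eq:conv}, they all have the same value of $h_\delta u_t$. This contradicts $\mathcal A_c=\R^m$ and proves the first claim.

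If $\delta\le0$, the second claim follows from $L\le\kappa$. Let $\delta\ge1$, so that $f_s=\xi x_s$ and $\delta=\rho(\xi,B)\le\kappa$. Suppose that columns $0,\dots,\kappa$ are idle, and put $t=\kappa-\delta$ and $c=\kappa+1$. Again \eqref{eq:range} holds and $\mathcal A_c=\R^m$ at time $t$. Take two continuations with different values of $h_\delta u_t$. Their difference is a trajectory, with some initial state $\zeta$, whose samples vanish before time $t$ and for which $f_0=\dots=f_\kappa=0$. The vanishing samples give $\rho(C,\zeta)\ge t+1$. Equation \eqref{eq:conv} gives $\xi A^s\zeta=0$ for $s<\kappa$ and $\xi A^\kappa\zeta\ne0$. Thus
\begin{align*}
\rho(\xi,\zeta)=\kappa+1=\delta+t+1\le\rho(\xi,B)+\rho(C,\zeta),
\end{align*}
contrary to \eqref{eq:kappa}.\eop

Runs can also begin in the middle of a record. The next lemma shows that each of them can be charged to a different interruption.

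\begin{lemma}\label{lem:count}
If $\pi_{\rm f}$ is interrupted at most $k$ times and $\rank\W<d$, then there are at most $k$ runs.
\end{lemma}
\Prf Number the columns of the experiment $q=1,2,\dots$ in order. Let $V_q$ be the span of the first $q$ columns and $H_q$ the span of their heads. Let $G_q$ be spanned by the tails of the final columns of the records preceding the one that contains column $q$. Put
\begin{align*}
\Phi_q=\dim(H_q+G_q)-\dim H_q.
\end{align*}
Then $\Phi_1=0$. Enlarging $H_q$ cannot increase this quantity, so
\begin{align}\label{eq:phi}
\Phi_{q+1}-\Phi_q\le\begin{cases}1&\text{if column $q+1$ begins a record,}\\0&\text{otherwise.}\end{cases}
\end{align}
Let column $q$ be idle. We establish three facts.

(a) \textit{$V_q$ contains every element of $\B$ with head in $H_q$.} Apply (P) at the time $t$ of the last sample of column $q$, with $c=t-L+1$. It shows that $V_q$ contains all elements with the same head as this column. By subtraction, $V_q$ contains all elements with zero head, and (a) follows.

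(b) \textit{The tail of every element of $V_q$ lies in $H_q+G_q$.} The space $V_q$ is spanned by the columns before $q$. The tail of each of these is the head of the next column or belongs to $G_q$.

(c) \textit{$\Phi_q\ge1$.} Otherwise $G_q\subseteq H_q$. By (a), (b) and induction, every trajectory beginning with $L$ zero samples then has all its columns in $V_q$. By controllability, every element of $\B$ is a column of such a trajectory. This contradicts $\rank\W<d$.

Now suppose that column $q$ ends a run and is not the last column of the experiment. If column $q+1$ belongs to the same record, it is not idle. Its head lies outside $H_q$ by (a), and inside $H_q+G_q$ by (b). Hence $\Phi_{q+1}=\Phi_q-1$. If column $q+1$ begins a record, the tail added to $G_q$ already lies in $H_q+G_q$ by (b). Hence $\Phi_{q+1}\le\Phi_q$. In both cases \eqref{eq:phi} improves by one.

If there are $R\ge1$ runs, summing up to the last idle column $q$ gives $1\le\Phi_q\le k-(R-1)$.\eop

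\subsection*{Proof of Theorem~\ref{th:random}}
From the zero state, column $t$ lies in $F_t$. For each $j\ge-1$, at most $\sum_i(c_i-1-j)_+$ columns therefore lie outside $F_j$. This gives $\rank\W\le r^*$.

For $\pi_{\rm r}$, let $V^{(s)}$ be the span of the columns of the first $s$ records. We claim that, with probability one, for all $j\ge-1$,
\begin{multline*}
\dim(V^{(s)}+F_j)\\
\ge\min_{j'\ge j}\Big[\dim F_{j'}+\sum_{i<s}(c_i-1-j')_+\Big].
\end{multline*}
This is clear for $s=0$. Condition on the first $s$ records and apply Lemma~\ref{lem:one} to $V^{(s)}+F_j$. As the $F_j$ are nested, we obtain
\begin{multline*}
\dim(V^{(s+1)}+F_j)\\
\ge\min_{j'\ge j}\big[\dim(V^{(s)}+F_{j'})+(c_s-1-j')_+\big].
\end{multline*}
Insert the claim for $s$, and use that $(c_s-1-j')_+$ is nonincreasing in $j'$. This proves the claim for $s+1$. Taking all the records and $j=-1$ gives $\rank\W\ge r^*$.

By Lemma~\ref{lem:rank}, a guarantee is possible exactly when $r^*=d$, that is, when $\sum_ic_i\ge d$ and \eqref{eq:major} holds. With $k+1$ records, the largest total length violating the first condition is $(k+1)L+d-1$. The largest total violating \eqref{eq:major} at a given $j$ is $(k+1)(\ell+j)+n-r_j-1$. Adding one to the largest of these gives \eqref{eq:Nr}.\eop

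\subsection*{Proof of Theorem~\ref{th:price}}
(i) Each record has at most $\alpha$ columns. By Lemma~\ref{lem:rank}, it suffices to find one $\xi\ne0$ and initial states such that $\xi x_t=0$ for $t<\alpha$ in every record. In the randomized class, take $\rho(\xi,B)=\nu$ and zero initial states. In the feedback class, apply Lemma~\ref{lem:mask} to each record in turn. In the open-loop class, take $\xi$ with $\xi,\xi A,\dots,\xi A^{\mu-1}$ independent. The inputs do not depend on $x_0$, so the $\mu$ equations $\xi x_t=0$ can be solved for $x_0$.

(ii) Note that $d\le m(n+\ell)$. For $\pi_{\rm r}$, each record longer than $L+\nu$ contributes at least one to $\sum_ic_i$ and to each sum in \eqref{eq:major}, so $d$ such records suffice. Also, \eqref{eq:Nr} is at most $(k+1)(L+\nu)+d$.

For $\pi_{\rm o}$, Lemma~\ref{lem:pe} and $\delta\ge-L$ show that uninformative data satisfy $\sum_i(T_i-L-\mu)_+<m(n+\ell)$. Both claims follow.

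For $\pi_{\rm f}$, apply Lemma~\ref{lem:length} to the experiment stopped at the end of each record. It shows that every record longer than $L+\kappa$ raises the rank, unless the rank is already $d$. So $d$ such records suffice. Now consider uninformative data. At most $d-1$ columns are not idle, and by Lemma~\ref{lem:count} there are at most $k$ runs. A run that begins a record has at most $\kappa$ columns. Every other run has at most $L+\nu\le L+\kappa$ columns and directly follows a column that is not idle, so there are at most $d-1$ of these runs. Therefore
\begin{align*}
\sum_iT_i\le(k+1)L+(d-1)+k\kappa+(d-1)L,
\end{align*}
which is less than $(k+1)(L+\kappa)+d\ell$.\eop

\subsection*{Proof of Theorem~\ref{th:feedback}}
\textit{Upper bound.} Suppose that data generated by $\pi_{\rm f}$ have an annihilator of delay $\delta$. If $\delta\le n-L$, Lemmas~\ref{lem:length} and~\ref{lem:count} allow at most $kn$ idle columns. If $\delta>n-L$, Lemma~\ref{lem:pe} and $\mu\le n$ give $\sum_i(c_i-n)_+<m\ell$. In either case,
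\begin{align*}
\sum_ic_i\le(k+1)n+m\ell-1.
\end{align*}
Since $T_i\le c_i+L$, the total length is less than \eqref{eq:Nf}.

\textit{Lower bound.} We build the plant from a linear relation among the inputs, as is done for open-loop inputs in \cite{Shakouri}. Fix a feedback design, and let $u_0,\dots,u_{L+m\ell-2}$ be its first inputs when all outputs reported to it are zero. They contain only $m\ell-1$ windows of length $\ell$. So there is a nonzero row polynomial $b(z)=\sum_{j=0}^Lb_jz^j$ with
\begin{align}\label{eq:b}
\sum_{j=0}^Lb_ju_{t+j}=0,\qquad0\le t\le m\ell-2.
\end{align}
Choose a real $\lambda$ with $b(\lambda)\ne0$, and let $a(z)=(z-\lambda)^n=\sum_ja_jz^j$. The transfer function $b/a$ is proper and has a minimal realization $(A,B,\xi,\eta_0)$ of order $n$. Its output $f_t=\xi x_t+\eta_0u_t$ has delay at least $n-L$, and from every initial state it satisfies
\begin{align}\label{eq:rec}
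\sum_{j=0}^na_jf_{t+j}=\sum_{j=0}^Lb_ju_{t+j}.
\end{align}
Let $\mathcal S$ have this pair $(A,B)$, and let its $i$th output be
\begin{align*}
f_{t+s_i}=\xi A^{s_i}x_t+h_{s_i}u_t,
\end{align*}
where $s_i=\min\{(i-1)L,\,n-L\}$. Since $pL\ge n$, the rows of $\Gamma_L$ include $\xi A^s$ for all $s<n$. The rows of $\Gamma_{L-1}$ involve only $s\le n-2$. Thus $\mathcal S$ is minimal and has lag exactly $L$.

The values $f_0,\dots,f_{n-1}$ depend only on $x_0$ and $u_0,\dots,u_{L-1}$. Given these inputs, observability of $(\xi,A)$ supplies an $x_0$ for which all $n$ values vanish. Start the first record from this state. Under the inputs above, \eqref{eq:b} and \eqref{eq:rec} give $f_t=0$ for $t\le d-2$, and hence $y_t=0$ for $t\le L+m\ell-2$. By induction on time, these are indeed the inputs that the design applies to $\mathcal S$. Interrupt after $L+d-1$ samples. Then $f$ vanishes on all $d-1$ columns of the record.

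For each later record, let $u_0,\dots,u_{L-1}$ be the inputs the design would choose, given the actual earlier records, if it saw zero outputs. Choose $x_0$ as before. Then $f_t=0$ for $t<n$ and $y_t=0$ for $t<L$, so the design does choose these inputs. End the record after $L+n$ samples, so that $f$ vanishes on its $n$ columns.

The $k+1$ records contain $(k+1)(L+n)+m\ell-1$ samples and have the annihilator $f$. By Lemma~\ref{lem:rank}, they are not informative.\eop

\begin{remark}[The value of randomization]
Lemmas~\ref{lem:length} and~\ref{lem:count} give $N_k(\pi_{\rm f},\mathcal S)\le L+d+k(2L+\nu)$. The count \eqref{eq:Nr} is at least $L+d+kL$ and exceeds $k(L+\nu)$. Hence
\begin{align*}
N_k(\pi_{\rm f},\mathcal S)<2N_k(\pi_{\rm r},\mathcal S)
\end{align*}
for all $k$ and $\mathcal S$. No feedback design improves the constant. Indeed, for $p=1$ and $\rank B=n$ we have $\nu=1$ and $L=\kappa=n$, so the two prices are $2n$ and $n+1$. Random inputs identify such a plant from sufficiently many records of length $n+2$. No feedback design can guarantee this from records of length $2n$, however many there are.
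\end{remark}

\begin{remark}
The length $L+\nu+1$ is familiar from partial realization theory \cite{Tether}, where $D$ and $L+\nu$ further Markov parameters determine the system. The expression $r^*$ is the one that Rado's theorem \cite{Rado} would give if each column $t$ could be chosen freely in $F_t$. Lemma~\ref{lem:one} shows that the overlap between successive columns costs no rank.
\end{remark}

\begin{remark}\label{rem:menu}
Algebraic independence was used only for the affine independence in Step F.iv and for the determinants in Lemma~\ref{lem:pe}. For experiments of bounded duration, these amount to the nonvanishing of finitely many nonzero polynomials in the menu entries. The menus can then be taken rational, and inside any prescribed open set of admissible inputs.
\end{remark}

\section{Generic multivariable plants\label{sec:generic}}
Almost every triple $(A,B,C)$, in the sense of Lebesgue measure, is minimal with $L=\lceil n/p\rceil$, $\nu=\lceil n/m\rceil$ and $\mu=n$. It remains to find $\kappa$. Transposing the system preserves \eqref{eq:kappa} and exchanges $(m,L)$ with $(p,\nu)$, so it suffices to treat $m\ge p$.

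\begin{theorem}\label{th:generic}
Let $m\ge p$, $L=\lceil n/p\rceil$ and
\begin{align*}
\kappa_0=L+\Big\lceil\frac{n-L}{m+1}\Big\rceil.
\end{align*}
For almost every $(A,B,C)$ we have $\kappa_0\le\kappa\le\kappa_0+1$, and $\kappa=\kappa_0$ if $p$ divides $n-1$.
\end{theorem}
\Prf If $L=n$, then $\kappa=n=\kappa_0$ by \eqref{eq:order}. Assume that $L<n$.

For the lower bound, put $a=\lfloor(n-L-1)/(m+1)\rfloor$. Then $\kappa_0=L+a+1$ and $\kappa_0+ma\le n$. Write $\Gamma=\Gamma_{L-1}$, let $\mathbf e_i$ be the unit vectors, and put
\begin{align*}
\zeta=\big[\det(\Gamma\Gamma^T)I-\Gamma^T\operatorname{adj}(\Gamma\Gamma^T)\Gamma\big]\mathbf e_1,
\end{align*}
with $\zeta=\mathbf e_1$ if $L=1$. This vector is polynomial in $(A,C)$ and satisfies $\Gamma\zeta=0$. Consider
\begin{align*}
M=\big[\zeta\ \ A\zeta\ \cdots\ A^{\kappa_0-1}\zeta\ \ B\ \cdots\ A^{a-1}B\big],
\end{align*}
where the blocks containing $B$ are absent if $a=0$. Take $A\mathbf e_i=\mathbf e_{i+1}$ and $A\mathbf e_n=0$. Let row $j$ of $C$ be $\mathbf e^T_{n-(j-1)(L-1)}$ and, if $a\ge1$, let column $j$ of $B$ be $\mathbf e_{\kappa_0+1+(j-1)a}$. As $p(L-1)<n$, the rows of $\Gamma$ are distinct unit vectors other than $\mathbf e_1^T$. So $\zeta=\mathbf e_1$, and the columns of $M$ are distinct unit vectors. It follows that $M$ has full column rank for almost every triple. For such a triple, choose $\xi$ to vanish on every column of $M$ except $A^{\kappa_0-1}\zeta$. Then $\rho(\xi,\zeta)=\kappa_0$, $\rho(\xi,B)\ge a+1$ and $\rho(C,\zeta)\ge L$. Hence $\kappa\ge\kappa_0\ge2$.

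For the upper bound, take a maximizing pair in \eqref{eq:kappa}. There are integers $a,b\ge0$ with $a+b=\kappa-2$ and $b\le L-1$ such that
\begin{equation}\label{eq:Z}
\begin{gathered}
\rho(\xi,\zeta)=a+b+2,\\
\xi A^iB=0\ \ (i<a),\qquad CA^i\zeta=0\ \ (i<b).
\end{gathered}
\end{equation}
For fixed $a$ and $b$, let $Z$ be the semialgebraic set of all $(A,B,C,\xi,\zeta)$ satisfying \eqref{eq:Z}. On $Z$, the matrix $[\xi A^{i+j}\zeta]_{i,j=0}^{a+b+1}$ is anti-triangular and nonsingular. So the vectors $\xi A^i$ with $i\le a+b+1$ are independent, and so are the corresponding vectors $A^i\zeta$. Given $A$ and $\zeta$, the vector $\xi$ thus obeys $a+b+1$ independent linear equations. Given also $\xi$, the matrices $B$ and $C$ obey $ma+pb$ independent linear equations. Hence $\dim Z$ exceeds the dimension of the space of triples by at most $2n-(a+b+1)-ma-pb$.

The nonempty fibers of the projection of $Z$ to the triples have dimension at least two, since $\xi$ and $\zeta$ can be scaled. The image therefore has measure zero unless
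\begin{align*}
(m+1)a+(p+1)b\le2n-3.
\end{align*}
Using $m\ge p$ and $b\le L-1$, we find for almost every triple that
\begin{multline}\label{eq:upper}
(m+1)(\kappa-L-1)\\
\le(n-L-1)+\big[n-1-p(L-1)\big].
\end{multline}
The term in square brackets is the remainder of $n-1$ on division by $p$, which is less than $m+1$. Both upper bounds follow.\eop

The gas turbine models of \cite{HB} have $n=4$ and $m=p=2$. For these dimensions $\kappa_0=3$, and \eqref{eq:upper} gives $\kappa\le3$. The column count and the three optimal prices are therefore all different for a generic plant of this size. Table~\ref{tab:mimo} gives further cases.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
&Count&Random&Feedback&Open loop\\
$(n,m,p)$&$L$&$L+\nu$&$L+\kappa$&$L+\mu$\\
\midrule
$(4,2,2)$&2&4&5&6\\
$(21,4,4)$&6&12&15&27\\
$(n,1,1)$&$n$&$2n$&$2n$&$2n$\\
$(n,n,1)$&$n$&$n+1$&$2n$&$2n$\\
$(n,n,n)$&1&2&3&$n+1$\\
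\bottomrule
\end{tabular}
\caption{Long-run price of an interruption, in samples, for generic plants with $n\ge2$.\label{tab:mimo}}
\end{table}

\section{Conclusion}
For noise-free data from a minimal system of known order, the column count of \cite{HB} understates the long-run price of guaranteed identification by exactly $\nu$, $\kappa$ or $\mu$ samples per interruption, according to whether the design is randomized, uses deterministic feedback, or is open loop. The lower bounds hold for all identification algorithms and for designs tailored to the plant. They are attained by designs that use only its dimensions.

Two gaps remain. For an individual plant, the optimal feedback count has been determined only up to an additive term independent of $k$. For generic plants, the masking index has in general been determined only to within one. The analysis also concerns rank alone, and the size of the singular values that can be guaranteed under interruption is open.

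\begin{thebibliography}{99}

\bibitem{CR}
M.K. Camlibel and P.~Rapisarda.
\newblock Beyond the fundamental lemma: from finite time series to linear system.
\newblock arXiv:2405.18962, 2024.

\bibitem{CWR}
M.K. Camlibel, H.J. van Waarde, and P.~Rapisarda.
\newblock The shortest experiment for linear system identification.
\newblock {\em Systems \& Control Letters}, 197:106045, 2025.

\bibitem{Cao}
A.~Cao and F.~Wang.
\newblock Informativity conditions for multiple signals: properties, experimental design, and applications.
\newblock arXiv:2501.10030, 2025.

\bibitem{HB}
C.M. Holcomb and R.R. Bitmead.
\newblock Subspace identification with multiple data records: unlocking the archive.
\newblock arXiv:1704.02635, 2017.

\bibitem{MPD}
I.~Markovsky, E.~Prieto-Araujo, and F.~D\"orfler.
\newblock On the persistency of excitation.
\newblock {\em Automatica}, 147:110657, 2023.

\bibitem{Rado}
R.~Rado.
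\newblock A theorem on independence relations.
\newblock {\em Quarterly Journal of Mathematics}, 13:83--89, 1942.

\bibitem{Shakouri}
A.~Shakouri, H.J. van Waarde, and M.K. Camlibel.
\newblock A new perspective on {W}illems' fundamental lemma: universality of persistently exciting inputs.
\newblock arXiv:2503.12489, 2025.

\bibitem{Tether}
A.J. Tether.
\newblock Construction of minimal linear state-variable models from finite input-output data.
\newblock {\em IEEE Transactions on Automatic Control}, 15(4):427--436, 1970.

\bibitem{vW22}
H.J. van Waarde.
\newblock Beyond persistent excitation: online experiment design for data-driven modeling and control.
\newblock {\em IEEE Control Systems Letters}, 6:319--324, 2022.

\bibitem{vW20}
H.J. van Waarde, C.~De~Persis, M.K. Camlibel, and P.~Tesi.
\newblock Willems' fundamental lemma for state-space systems and its extension to multiple datasets.
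\newblock {\em IEEE Control Systems Letters}, 4(3):602--607, 2020.

\bibitem{Willems}
J.C. Willems, P.~Rapisarda, I.~Markovsky, and B.~De~Moor.
\newblock A note on persistency of excitation.
\newblock {\em Systems \& Control Letters}, 54(4):325--329, 2005.

\bibitem{Yu}
Y.~Yu, S.~Talebi, H.J. van Waarde, U.~Topcu, M.~Mesbahi, and B.~A\c{c}{\i}kme\c{s}e.
\newblock On controllability and persistency of excitation in data-driven control: extensions of {W}illems' fundamental lemma.
\newblock In {\em IEEE Conference on Decision and Control}, pages 6485--6490, 2021.

\end{thebibliography}
\end{document}
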